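# Conditional Superexponential Hardness of Stabilizer Extent Calculation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilizer extent and the stabilizer fidelity of an $n$-qubit pure state can be calculated from its amplitudes by searching through all $|\mathcal S_n|=2^{n^2/2+O(n)}$ stabilizer states. We show that, if tensor principal component analysis (PCA) requires exponential time, then approximating either quantity within any constant factor requires time $|\mathcal S_n|^{\Omega(1)}$ in the worst case, even for real states. The key step is unconditional: a randomized embedding expresses the spectral and nuclear norms of any $d\times d\times d$ tensor, up to constant factors, through the fidelity and the extent of a state on only $O(\sqrt d)$ qubits. If the hypothesis also holds for quantum algorithms, the quasipolynomial time of agnostic stabilizer tomography is optimal. For the Robustness of Magic of mixed states, and for the overlap subproblem of the column generation method, we obtain the sharp bound $|\mathcal S_n|^{1-o(1)}$ under the randomized Strong Exponential Time Hypothesis.

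## 1 Introduction

The stabilizer extent governs the cost of simulating quantum circuits by sums of stabilizer states [2]. Hamaguchi, Hamada and Yoshioka [1] calculate it by column generation, with a subroutine that finds the stabilizer fidelity in time $O(|\mathcal S_n|)$. They state without proof that a cost of this order is needed to guarantee optimality, and they propose heuristic approximations for larger systems. The input, however, has only $2^n$ entries. Could a different algorithm, perhaps an approximate one, run in time $2^{O(n)}$?

The closest earlier result is due to Leone, Eisert and Oliviero [5]. Under a variant of the exponential time hypothesis, they show that deciding whether a *mixed* state is a mixture of stabilizer states takes time $2^{n^{2-o(1)}}$. This covers the Robustness of Magic (RoM) [3, 4]. It does not cover pure states, for which membership is easy and faithful measures such as the stabilizer entropies can be computed in time $2^{O(n)}$ [6]. Hardness for succinctly described states [7] does not exclude time $2^{O(n)}$ either. To our knowledge, no superexponential lower bound has been published for the extent or the fidelity of pure states.

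We prove the bounds in Table 1. The main one, Theorem 1, comes from a reduction from tensor PCA. It also gives a conditional answer to the question of Chen, Gong, Ye and Zhang [8] whether the factor $(1/\tau)^{O(\log(1/\tau))}$ in their learning algorithm is necessary. Theorem 4 sharpens the bound of [5] to the exact leading exponent, under a stronger hypothesis.

**Table 1:** Worst-case time complexity. Every problem listed can be solved to accuracy $2^{-O(n)}$ in time $|\mathcal S_n|\,2^{O(n)}$ by enumeration and the ellipsoid method.

| Problem | Lower bound | Assumption |
|---|---|---|
| Extent of a pure state, any constant factor | $\lvert\mathcal S_n\rvert^{\Omega(1)}$ | Hypothesis 1 (tensor PCA) |
| Fidelity of a pure state, any constant factor | $\lvert\mathcal S_n\rvert^{\Omega(1)}$ | Hypothesis 1 (tensor PCA) |
| Overlap subproblem of [1], exact | $\lvert\mathcal S_n\rvert^{1-o(1)}$ | Hypothesis 2 (SETH) |
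| RoM of a mixed state, error $2^{-O(n)}$ | $\lvert\mathcal S_n\rvert^{1-o(1)}$ | Hypothesis 2 (SETH) |

## 2 Preliminaries

We write $\mathcal S_n$ for the set of $n$-qubit stabilizer states, taken up to phase. For $b\in\mathbb C^{2^n}$, define
$$
\|b\|_{\rm fid}:=\max_{\phi\in\mathcal S_n}|\langle\phi|b\rangle|,\qquad
\|b\|_{\rm ext}:=\min\Big\{\|x\|_1 \;\Big|\; b=\sum_{\phi\in\mathcal S_n}x_\phi\,\phi\Big\}.
$$
For a state $\psi$, the *fidelity* is $F(\psi)=\|\psi\|_{\rm fid}^2$ and the *stabilizer extent* is $\xi(\psi)=\|\psi\|_{\rm ext}^2$ [2]. The definitions give
$$
|\langle a|b\rangle|\le\|a\|_{\rm ext}\|b\|_{\rm fid},\qquad \|a\otimes b\|_{\rm ext}\le\|a\|_{\rm ext}\|b\|_{\rm ext},\tag{1}
$$
$$
2^{-n/2}\|b\|_2\le\|b\|_{\rm fid}\le\|b\|_2\le\|b\|_{\rm ext}\le2^{n/2}\|b\|_2.\tag{2}
$$
The RoM $\mathcal R(\rho)$ is the least $\|x\|_1$ over real $x$ with $\rho=\sum_\phi x_\phi|\phi\rangle\langle\phi|$.

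A pure state $b/\|b\|_2$ is specified by the entries of $b$, and a mixed state by its matrix entries, with $O(n)$ bits each. Algorithms may be randomized with bounded error. As is customary for average-case reductions, our reductions sample and manipulate Gaussian variables as real numbers.

**Proposition 1** ([1, Theorem 1]). *Every stabilizer state has the form*
$$
2^{-k/2}\sum_{x\in\mathbb F_2^k}(-1)^{x^\top Qx}\,i^{c^\top x}\,|Rx+t\rangle ,
$$
*where $x\mapsto Rx+t$ is any fixed affine parametrization of its support, $Q\in\mathbb F_2^{k\times k}$ is upper triangular and $c\in\mathbb F_2^k$. For each $k$-dimensional support, the $2^{k(k+3)/2}$ pairs $(Q,c)$ give distinct stabilizer states.*

For a real tensor $T\in(\mathbb R^d)^{\otimes3}$, the *spectral norm* $\|T\|_{\rm sp}$ is the maximum of $\langle T,u\otimes v\otimes w\rangle$ over real unit vectors. Its dual, the *nuclear norm* $\|T\|_{\rm nuc}$, is the least $\sum_j|c_j|$ over decompositions $T=\sum_jc_j\,u_j\otimes v_j\otimes w_j$ into real unit vectors. Each of the $d^2$ fibers $T_{ab\,\cdot}$ has Euclidean norm at most $\|T\|_{\rm sp}$. Together with duality, this gives
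$$
\|T\|_2\le d\,\|T\|_{\rm sp},\qquad \|T\|_2\le\|T\|_{\rm nuc}\le d\,\|T\|_2.\tag{3}
$$
The symbols $Z,Z'$ denote independent tensors with i.i.d. $N(0,1)$ entries. By the standard net argument, $\|Z\|_{\rm sp}\le C_0\sqrt d$ with probability $1-o(1)$, where $C_0\ge1$ is absolute.

*Tensor PCA with strength $L$* [9] asks us to distinguish $Z$ from $Z+L\sqrt d\,x^{\otimes3}$ with error probability $o(1)$. Here $x$ is uniform in $\{\pm d^{-1/2}\}^d$.

**Hypothesis 1.** *For every constant $L$ there is $c>0$ such that tensor PCA with strength $L$ cannot be solved in time $O(2^{cd})$.*

This is the constant-strength end of the conjectured tradeoff between time and strength. Known algorithms with running time $d^{O(\ell)}$ need $L\gtrsim(d/\ell)^{1/4}$ [10, 11], and the low-degree likelihood ratio stays bounded up to degree $\Omega(d/L^4)$ [12].

**Hypothesis 2** (randomized SETH [13]). *For every $\varepsilon>0$ there is $w$ such that $w$-SAT on $m$ variables cannot be solved in time $O(2^{(1-\varepsilon)m})$.*

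We will work with the asymmetric form of tensor PCA. Let $s=u\otimes v\otimes w$, with $u,v,w$ independent and uniform in $\{\pm d^{-1/2}\}^d$, and let $\mathcal P_\lambda$ be the law of $Z+\lambda s$.

Take an instance with strength $L$ in dimension $d'$, and restrict its three indices to disjoint sets of size $d=\lfloor d'/3\rfloor$. For large $d$, the result follows $\mathcal P_0$ or $\mathcal P_\lambda$ with $\lambda\ge L\sqrt d/4$. The map $Y\mapsto\theta Y+\sqrt{1-\theta^2}Z'$ lowers $\lambda$ to $\theta\lambda$. Hence a test between $\mathcal P_0$ and $\mathcal P_\lambda$ with $\lambda=O(\sqrt d)$ solves tensor PCA with some constant strength.

## 3 Hardness of The Stabilizer Extent Calculation

Our main result is the following.

**Theorem 1.** *For every constant $C\ge1$ there is a constant $L$ with the following property. Suppose an algorithm approximates $\xi(\psi)$ within a factor $C$ for all real states $\psi$, or does so for $F(\psi)$. Then tensor PCA with strength $L$ can be solved with $2^{O(\log^3d)}$ calls to this algorithm on $O(\sqrt d)$ qubits, and $2^{O(\sqrt d)}$ further time.*

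*Consequently, under Hypothesis 1 there is $\varepsilon=\varepsilon(C)>0$ such that neither approximation can be computed in time $O(|\mathcal S_n|^{\varepsilon})$.*

The reduction is unconditional, so weaker assumptions can be used as well. For example, a $2^{O(n)}$-time constant-factor approximation of the extent would solve tensor PCA with constant strength in time $2^{O(\sqrt d)}$.

### 3.1 Core Subroutine: Embedding a Tensor

There are $2^{\Theta(r^2)}$ stabilizer states on $r$ qubits. This is enough for their overlaps with $r^2$ random vectors to imitate an $r^2$-dimensional Euclidean ball. We use three such registers, one for each index of a tensor.

> **Algorithm 1:** Embedding of a tensor into a state vector
>
> **Input:** $T\in(\mathbb R^d)^{\otimes3}$
>
> **Output:** A real vector $b_T$ on $n=3r$ qubits
>
> 1. $r\leftarrow\lceil\sqrt d\,\rceil$, $\;N\leftarrow2^r$
> 2. Sample $G_1,G_2,G_3\in\mathbb R^{N\times d}$ with i.i.d. $N(0,1)$ entries
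> 3. **return** $b_T=(G_1\otimes G_2\otimes G_3)\,T$

**Theorem 2.** *There is an absolute constant $C_1$ such that, for all large $d$ and every fixed $T\neq0$, with probability at least $0.9$ both ratios*
$$
\frac{\|b_T\|_{\rm fid}}{r^3\,\|T\|_{\rm sp}}\qquad\text{and}\qquad\frac{\|b_T\|_{\rm ext}}{(N/r)^3\,\|T\|_{\rm nuc}}
$$
*lie in $[1/C_1,\,C_1]$.*

The proof is given in Appendix A. For a single register, the idea is that of random Euclidean sections of normed spaces [15]. Tensor spectral norms were used by Bakshi et al. [16] to prove hardness of finding the closest product state. Here we need to fit dimension $d$ into $O(\sqrt d)$ qubits, and to control all stabilizer states, including those entangled across the registers.

Suppose now that $F$ or $\xi$ can be approximated within a factor $C$. Round the entries of $b_T$ to multiples of $2^{-2n}\|b_T\|_\infty$. By (2), this changes both norms by a relative error of at most $2^{-n}$. Theorem 2 then gives $\|T\|_{\rm sp}$ or $\|T\|_{\rm nuc}$, respectively, within the factor
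$$\kappa:=2C_1\sqrt C.$$
By taking medians, first over runs of the algorithm and then over embeddings, we make the failure probability at most $2^{-d}$. This costs $O(d)$ calls and $2^{O(\sqrt d)}$ further time.

### 3.2 Approximation of Fidelity

With probability $1-o(1)$, a sample from $\mathcal P_0$ has spectral norm at most $C_0\sqrt d$, and a sample from $\mathcal P_\lambda$ has spectral norm at least $\lambda-C_0\sqrt d$. For $\lambda=(\kappa^2+2)C_0\sqrt d$, a factor-$\kappa$ approximation separates the two cases. This proves the reduction of Theorem 1 for $F$.

### 3.3 Approximation of the Stabilizer Extent

The same test fails for the extent. The nuclear norm of $Z$ has order $d^{5/2}$, and one spike changes it by only $O(\sqrt d)$. The known equivalence between computing a norm and computing its dual [18] requires high precision, so it does not apply either. We prove the following instead.

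**Theorem 3.** *For every constant $\kappa\ge1$ there is a constant $L'$ such that $\mathcal P_0$ and $\mathcal P_{L'\sqrt d}$ can be distinguished with error $o(1)$, using $2^{O(\log^3d)}$ time and calls to a factor-$\kappa$ approximation of the nuclear norm.*

The proof, given in Appendix B, uses two random tensors. One is mostly a sum of large spikes and has small nuclear norm. The other contains a large Gaussian part and has large nuclear norm. We choose the spike sizes so that low-degree statistics cancel, in the spirit of moment matching [19]. An algorithm separating the two must then have a small high-degree response to a single spike. We amplify this response with a noise operator, adapting an idea that Nagda and Raghavendra [20] used for planted clique.

Theorem 3 and Section 3.1 prove the reduction of Theorem 1 for $\xi$. In both reductions $|\mathcal S_n|^\varepsilon=2^{O(\varepsilon d)}$ with an absolute implied constant, and $L$ does not depend on $\varepsilon$. A sufficiently small $\varepsilon$ therefore contradicts Hypothesis 1. This completes the proof of Theorem 1.

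### 3.4 For the case $|\psi\rangle$ is Given as Copies

Given copies of a state with $F(\psi)\ge\tau$, the algorithm of [8] finds a stabilizer state of fidelity at least $\tau/2$ in time $\mathrm{poly}(n)\,(1/\tau)^{O(\log(1/\tau))}$.

**Corollary 1.** *Assume Hypothesis 1 for quantum algorithms. For every $C\ge1$ there is $c>0$ such that no algorithm, given $\tau$ and copies of a pure state with $F(\psi)\ge\tau$, finds $\phi\in\mathcal S_n$ with $|\langle\phi|\psi\rangle|^2\ge\tau/C$ in time $2^{O(n)}(1/\tau)^{c\log_2(1/\tau)}$.*

*Proof.* From the amplitudes of $\psi$, each copy can be prepared to error $2^{-n^3}$ with $2^{O(n)}$ gates. Run the learner for $\tau=1,\frac12,\dots,2^{-n}$, stopping each run at its time bound, and evaluate the outputs classically. Since $F(\psi)\ge2^{-n}$, the best output approximates $F(\psi)$ within a factor $2C$. The total time is $2^{cn^2+O(n)}$. For small $c$, the reduction of Theorem 1 contradicts the assumption. $\square$

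## 4 Optimality of the Enumeration

The core of the algorithm in [1] solves the *overlap subproblem*
$$
\max_{Q,c}\Big|\sum_{x\in\mathbb F_2^n}(-1)^{x^\top Qx}\,i^{c^\top x}P_x\Big|\tag{4}
$$
in time $O(2^{n+n(n+1)/2})$. For this problem and for mixed states, we determine the leading exponent under a worst-case hypothesis.

**Theorem 4.** *Assume Hypothesis 2. There is an absolute constant $\beta$ such that, for every $\varepsilon>0$, none of the following can be done in time $O(|\mathcal S_n|^{1-\varepsilon})$.*

* *Solving (4) exactly for an integer vector $P$.*
* *Deciding whether $\rho$ is a mixture of stabilizer states or has Hilbert–Schmidt distance at least $2^{-\beta n}$ from all such mixtures.*
* *Calculating $\mathcal R(\rho)$ with additive error $2^{-\beta n}/3$.*

The proof is given in Appendix C. As in [5], we encode satisfiability into graph states. To get the sharp exponent, almost every pair of qubits must carry its own variable. At the same time, the variables of each clause must form an induced matching, so that their parities appear as single amplitudes. We achieve both by a random labeling, related in spirit to the nearly complete graphs of Alon, Moitra and Sudakov [21].

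Theorem 4 does not imply hardness of $F(\psi)$. Problem (4) ranges only over stabilizer states of full support. Our hard vectors $P$ are sparse, so they have much larger overlap with states of small support.

## 5 Discussion

Under the exponential hardness of tensor PCA, no pruning rule or local search can bring the worst-case cost of the stabilizer extent down to $2^{o(n^2)}$, even if a constant-factor error is accepted. Under randomized SETH, enumeration has the optimal leading exponent for the RoM and for the overlap subproblem.

Three questions remain open.

* Our pure-state bound uses an average-case hypothesis. We have not derived it from the exponential time hypothesis. By Theorem 2, it would suffice to prove an exponential lower bound for constant-factor approximation of the corresponding tensor norm.
* For pure states, we do not determine the constant in the exponent.
* Our hard states are not Haar random, so the average cost on the benchmark of [1] is not covered.

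## A The proof of Theorem 2

We first prove the two upper bounds in expectation. The lower bounds then follow by duality.

### A.1 Upper Bound for the Fidelity

The next lemma is a moment estimate of the type studied in [17]. We give a direct proof. For matrices, vectors and scalars, $\|\cdot\|_{\rm sp}$ means the operator norm, the Euclidean norm and the absolute value.

**Lemma 1.** $\mathbb E\|b_T\|_{\rm fid}=O(r^3)\,\|T\|_{\rm sp}$.

*Proof.* Put $p=n^2\ge d$. For a random tensor $W$, write $[W]:=(\mathbb E\|W\|_{\rm sp}^p)^{1/p}$.

First let $W_1,\dots,W_N$ be fixed tensors of a common order $j\le3$, and let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^d$. Contract the last index to form $W=\sum_xW_x(\cdot,g_x)$. On any fixed tuple of unit vectors, $W$ takes a centered Gaussian value of variance at most $\sigma^2:=\sum_x\|W_x\|_{\rm sp}^2$. This value has $L^p$ norm at most $\sigma\sqrt p$.

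Since $W$ has order at most two, $\|W\|_{\rm sp}$ is at most twice its largest absolute value on tuples from a $1/4$-net of the sphere. There are at most $9^{2d}$ such tuples, so
$$[W]\le2\cdot9^{2d/p}\,\sigma\sqrt p\le162\,\sigma\sqrt p .$$
If the $W_x$ are random and independent of the $g_x$, conditioning and the triangle inequality in $L^{p/2}$ give
$$
\Big[\sum_xW_x(\cdot,g_x)\Big]^2\le162^2\,p\sum_x[W_x]^2.\tag{5}
$$

Let $g^{(j)}_x$ be the rows of $G_j$. For a real vector $y\in(\mathbb R^N)^{\otimes3}$,
$$
\langle y,b_T\rangle=\sum_{x_1,x_2,x_3}y_{x_1x_2x_3}\,T\big(g^{(1)}_{x_1},g^{(2)}_{x_2},g^{(3)}_{x_3}\big).
$$
Applying (5) to the sums over $x_1$, $x_2$ and $x_3$ in turn yields
$$[\langle y,b_T\rangle]\le(162\sqrt p)^3\,\|y\|_2\,\|T\|_{\rm sp}.$$
We use this for the real and imaginary parts of each $\phi\in\mathcal S_n$, and bound the maximum of the $p$-th powers by their sum:
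$$
\mathbb E\|b_T\|_{\rm fid}\le|\mathcal S_n|^{1/p}\cdot2\,(162\,n)^3\,\|T\|_{\rm sp}.
$$
Since $|\mathcal S_n|^{1/p}=O(1)$ and $n=3r$, the lemma follows. $\square$

### A.2 Upper Bound for the Extent

**Lemma 2.** *A standard Gaussian vector $g\in\mathbb R^N$, with $N=2^r$, satisfies $\mathbb E\|g\|_{\rm ext}=O(N/r)$.*

*Proof.* Complex conjugation preserves $\|\cdot\|_{\rm ext}$, so taking the real part does not increase this norm. It therefore suffices to treat a standard complex Gaussian vector $g$, with $\mathbb E\,gg^\dagger=I$. Let $\ell=\lfloor r^2/8\rfloor$, and define
$$
f(z):=\frac{z|z|^{2\ell}}{(\ell+1)!},\qquad h:=\frac N{|\mathcal S_r|}\sum_{\phi\in\mathcal S_r}f(\langle\phi|g\rangle)\,\phi .
$$
Each $z=\langle\phi|g\rangle$ is a standard complex Gaussian, so $\mathbb E|z|^{2j}=j!$. Thus $\mathbb E[f(z)\bar z]=1$, and Cauchy–Schwarz gives $\mathbb E|f(z)|\le(\ell+1)^{-1/2}$. It follows that
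$$\mathbb E\|h\|_{\rm ext}=O(N/r),\qquad \mathbb E\langle g|h\rangle=N.$$
It remains to show that $h$ is close to $g$.

Let $z'=\langle\phi'|g\rangle$ and $\gamma=\langle\phi|\phi'\rangle=\mathbb E\,z\bar z'$. We evaluate $\mathbb E[z^{\ell+1}\bar z^{\ell}\,\bar z'^{\,\ell+1}z'^{\,\ell}]$ by Wick's formula [22]. A pairing that joins $j$ copies of $\bar z$ to $z'$ also joins $j+1$ copies of $z$ to $\bar z'$. The number of these pairings is
$$\binom{\ell+1}{j+1}^2(j+1)!\,\binom\ell j^2j!\,\big((\ell-j)!\big)^2 .$$
Dividing by $((\ell+1)!)^2$, we obtain
$$
\mathbb E\big[f(z)\overline{f(z')}\big]=\sum_{j=0}^\ell\frac1{j+1}\binom\ell j^2\gamma|\gamma|^{2j}.
$$
Let $m_q$ be the average of $|\gamma|^{2q}$ over independent uniform $\phi,\phi'\in\mathcal S_r$. Averaging over the Pauli group gives $m_1=1/N$. So the term $j=0$ contributes $N$ to $\mathbb E\|h\|_2^2$, and
$$
\mathbb E\|h-g\|_2^2=N^2\sum_{j=1}^\ell\frac1{j+1}\binom\ell j^2m_{j+1}.\tag{6}
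$$

To bound $m_q$, take $\phi=|0\rangle$, using Clifford invariance. Then $|\gamma|^2=2^{-k}$ if the support of $\phi'$ is a $k$-dimensional linear subspace, and $\gamma=0$ if the support misses $0$. There are at most $4\cdot2^{k(r-k)}$ subspaces of dimension $k$, and $|\mathcal S_r|\ge2^{r(r+3)/2}$. With $a=r-k$, Proposition 1 gives
$$
m_q\le4\sum_{a\ge0}2^{-a^2/2-3a/2}\,2^{-q(r-a)}\le7\cdot2^{-qr+q^2/2}.
$$

For $2\le q=j+1\le r$, the corresponding term of (6) is therefore at most
$$
7\,\ell^{2q-2}\,2^{2r-qr+q^2/2}\le28\,\ell^2\big(\ell^2\,2^{1-r/2}\big)^{q-2}.
$$
These terms sum to $O(r^4)$. The terms with $q>r$ sum to at most
$$N^2\,4^\ell\,m_r\le7\cdot2^{2r-r^2/4}=O(1).$$
By (2), $\mathbb E\|h-g\|_{\rm ext}=O(\sqrt N\,r^2)=O(N/r)$. $\square$

Now take an optimal nuclear decomposition $T=\sum_jc_j\,u_j\otimes v_j\otimes w_j$. For each $j$, the vectors $G_1u_j$, $G_2v_j$ and $G_3w_j$ are independent standard Gaussians. By (1) and Lemma 2,
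$$
\mathbb E\|b_T\|_{\rm ext}=O\big((N/r)^3\big)\,\|T\|_{\rm nuc}.\tag{7}
$$

### A.3 Lower Bounds by Duality

*Proof of Theorem 2.* Before sampling the matrices, choose tensors $S,S'$ with
$$
\|S\|_{\rm nuc}=1,\quad\langle S,T\rangle=\|T\|_{\rm sp},\qquad\|S'\|_{\rm sp}=1,\quad\langle S',T\rangle=\|T\|_{\rm nuc}.
$$
Embed them with the same $G_1,G_2,G_3$ as $T$. By Markov's inequality, with probability at least $0.92$ each of
$$\|b_T\|_{\rm fid},\quad\|b_{S'}\|_{\rm fid},\quad\|b_T\|_{\rm ext},\quad\|b_S\|_{\rm ext}$$
is at most $50$ times its bound from Lemma 1 or (7). This gives the two upper bounds.

Next, $\mathbb E\|G_j^\top G_j/N-I\|_2^2=d(d+1)/N$, where the norm is the Hilbert–Schmidt norm. With probability $1-o(1)$, all three of these deviations have operator norm at most $N^{-1/4}$. In that case, for $V\in\{S,S'\}$,
$$
N^{-3}\langle b_V,b_T\rangle\ge\langle V,T\rangle-7N^{-1/4}\|V\|_2\|T\|_2\ge\tfrac12\langle V,T\rangle .
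$$
The last step holds for large $d$, because (3) gives $\|V\|_2\|T\|_2\le d\,\langle V,T\rangle$. By (1),
$$
\|b_T\|_{\rm fid}\ge\frac{N^3\|T\|_{\rm sp}}{2\|b_S\|_{\rm ext}}=\Omega(r^3)\|T\|_{\rm sp},\qquad
\|b_T\|_{\rm ext}\ge\frac{N^3\|T\|_{\rm nuc}}{2\|b_{S'}\|_{\rm fid}}=\Omega\big((N/r)^3\big)\|T\|_{\rm nuc}.\qquad\square
$$

## B The proof of Theorem 3

Throughout this appendix $d$ is large, and implied constants may depend on $\kappa$. By taking medians, we may assume that the nuclear norm approximation fails with probability at most $2^{-d}$.

For a function $f$ of a tensor, $\|f\|_p$ denotes the $L^p$ norm of $f(Z)$. The noise operator
$$U_\theta f(Y):=\mathbb Ef\big(\theta Y+\sqrt{1-\theta^2}\,Z\big)$$
multiplies the Hermite component of degree $j$ by $\theta^j$. We use hypercontractivity [22] and its reverse form [23]:
$$
\|U_\theta f\|_4\le\|f\|_2\qquad(0\le\theta\le1/\sqrt3),\tag{8}
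$$
$$
\mathbb E\big[g(Z)\,U_{1/2}f(Z)\big]\ge\big(\mathbb E\sqrt{f(Z)}\big)^2\big(\mathbb E\sqrt{g(Z)}\big)^2\qquad(f,g\ge0).\tag{9}
$$

### B.1 Response to a Single Spike

We recall the standard low-degree calculation [12]. The density of $\mathcal P_\lambda$ relative to $\mathcal P_0$ is $\mathbb E_s\,e^{\lambda\langle Z,s\rangle-\lambda^2/2}$. Expanding it in Hermite polynomials gives, for $f\in L^2$,
$$
\mathbb E_{\mathcal P_\lambda}f=\sum_{j\ge0}\lambda^j\,\mathbb E[f(Z)H_j(Z)],\qquad H_j(Z):=\frac1{j!}\,\mathbb E_s\,\mathrm{He}_j(\langle Z,s\rangle).\tag{10}
$$
Here $H_j$ has pure Hermite degree $j$, and $\|H_j\|_2^2=\mathbb E\langle s,s'\rangle^j/j!$ for independent spikes $s,s'$. This vanishes for odd $j$.

For even $j$, Rademacher moments are at most Gaussian moments, so $\mathbb E\langle s,s'\rangle^j\le((j-1)!!)^3d^{-3j/2}$. Using $((j-1)!!)^2\le j!$ and $(j-1)!!\le j^{j/2}$, we obtain
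$$
\lambda^j\|H_j\|_2\le\big(j\lambda^4/d^3\big)^{j/4}\qquad(j\ge1).\tag{11}
$$

### B.2 Replacing Gaussian Noise by Spikes

Set
$$
M=200\,C_0\kappa^2,\qquad\Lambda=M^2\sqrt d,\qquad\mu=d^2/M^2,
$$
so that $\mu\Lambda=d^{5/2}$ and $\mu\Lambda^2=M^2d^3$. For $l=1,2,3,4$ let $\lambda_l=\sqrt l\,\Lambda$, and let
$$(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=\big(4,\,-3,\,\tfrac43,\,-\tfrac14\big).$$
These finite difference weights satisfy
$$
\sum_l\alpha_l\,l=1,\qquad\sum_l\alpha_l\,l^2=\sum_l\alpha_l\,l^3=\sum_l\alpha_l\,l^4=0.\tag{12}
$$

For $t\in[0,1]$, define a random tensor $X_t$ as follows. Start from $\sqrt{1-t}\,MZ'$. For each $l$, add a Poisson number of independent copies of $\lambda_ls$. The Poisson mean is $t\mu\alpha_l$ if $\alpha_l>0$, and $(1-t)\mu|\alpha_l|$ otherwise. All choices are independent.

The two endpoints have very different nuclear norms. For $t=1$, (3) gives
$$\mathbb E\|Z+X_1\|_{\rm nuc}\le d^{5/2}+7\mu\Lambda=8d^{5/2}.$$
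Hence $\|Z+X_1\|_{\rm nuc}\le80\,d^{5/2}$ with probability at least $0.9$.

For $t=0$, write $Z+X_0=MZ'+W$. Here $W$ is independent of $Z'$, and $\mathbb E\langle Z',W\rangle^2=\mathbb E\|W\|_2^2=(1+7M^2)d^3$. So with probability $1-o(1)$,
$$
\|Z+X_0\|_{\rm nuc}\ge\frac{\langle Z',MZ'+W\rangle}{\|Z'\|_{\rm sp}}\ge\frac{Md^3/2}{C_0\sqrt d}=100\,\kappa^2d^{5/2}.
$$

Let $A(Y)$ be the probability that the approximation of $\|Y\|_{\rm nuc}$ is at most $80\kappa d^{5/2}$, and put $h(t):=\mathbb EA(Z+X_t)$. We have shown that $h(1)-h(0)\ge1/2$. Define
$$f(Y):=\int_0^1\mathbb EA(Y+X_t)\,dt\in[0,1].$$
One call to the approximation algorithm, with $t$ chosen uniformly, produces a bit of mean $f(Y)$. By (10), $p(\lambda):=\mathbb E_{\mathcal P_\lambda}f=\sum_ja_j\lambda^j$ with $|a_j|\le\|H_j\|_2$.

**Lemma 3.** *With $J=\lceil\log_2^2d\rceil$,*
$$\sum_l\alpha_l\sum_{j>J}a_j\lambda_l^j\ \ge\ \frac1{3d^2}.$$

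*Proof.* The function $\bar A(X):=\mathbb EA(Z+X)$ is smooth with bounded derivatives, and $h(t)=\mathbb E\bar A(X_t)$. The variance of the Gaussian part of $X_t$ has derivative $-M^2$, and the $l$-th Poisson mean has derivative $\mu\alpha_l$.

For a Poisson variable $K$ with mean $\nu$ and a bounded function $\varphi$, we have $\frac d{d\nu}\mathbb E\varphi(K)=\mathbb E[\varphi(K+1)-\varphi(K)]$. Together with the heat equation, this gives
$$
h'(t)=-\frac{M^2}2\,\mathbb E\,\Delta\bar A(X_t)+\mu\sum_l\alpha_l\,\mathbb E\big[\bar A(X_t+\lambda_ls)-\bar A(X_t)\big].
$$
The spike has covariance $I/d^3$, so
$$2a_2=p''(0)=d^{-3}\int_0^1\mathbb E\,\Delta\bar A(X_t)\,dt.$$
We integrate $h'$ over $t$ and use $M^2d^3=\mu\Lambda^2$:
$$
\frac1{2\mu}\le\sum_l\alpha_l\big(p(\lambda_l)-p(0)\big)-\Lambda^2a_2=\sum_l\alpha_l\sum_{j\ge10}a_j\lambda_l^j .
$$
The equality follows from (12) and the vanishing of the odd coefficients.

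The left side is at least $1/(2d^2)$. By (11), the terms with $10\le j\le J$ contribute $O((J/d)^{5/2})=o(d^{-2})$. $\square$

### B.3 Amplification

*Proof of Theorem 3.* Split $f=f_{\le J}+f_{>J}$ by Hermite degree, and put
$$
\Psi:=\sum_l\alpha_l\,U_{\theta_l}f_{>J},\qquad\theta_l:=\frac{\lambda_l}{4\Lambda}\le\frac12 .
$$

*Without a spike.* We have $\|\Psi\|_2\le9\cdot2^{-J}$. Chebyshev's inequality gives
$$\Pr\nolimits_{\mathcal P_0}[\Psi\ge d^{-3}]=d^{-\omega(1)}.$$

*With a spike.* By (10) and Lemma 3, $\mathbb E_{\mathcal P_{4\Lambda}}\Psi\ge1/(3d^2)$. We next bound the second moment.

By (10) and (11), every polynomial $q$ of degree at most $2J$ satisfies $|\mathbb E_{\mathcal P_{4\Lambda}}q|\le2\|q\|_2$. Taking $q=(U_{\theta_l}f_{\le J})^2$ and using (8), we get
$$\mathbb E_{\mathcal P_{4\Lambda}}(U_{\theta_l}f_{\le J})^2\le2\|U_{\theta_l}f_{\le J}\|_4^2\le2.$$
Since also $0\le U_{\theta_l}f\le1$, it follows that $\mathbb E_{\mathcal P_{4\Lambda}}\Psi^2=O(1)$. By Cauchy–Schwarz,
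$$\frac1{3d^2}\le3d^{-3}+O(1)\cdot\Pr\nolimits_{\mathcal P_{4\Lambda}}[\Psi\ge3d^{-3}]^{1/2}.$$
This probability is therefore $\Omega(d^{-4})$.

*Evaluating $\Psi$.* Under either law, all entries of $Y$ have absolute value at most $d$, except with probability $2^{-d}$. For such $Y$, each of the $d^{O(J)}$ normalized Hermite monomials of degree at most $J$ has size $d^{O(J)}$.

Each Hermite coefficient of $f$ is the mean of a variable with variance at most $1$ that we can sample with one call. The same holds for each $U_{\theta_l}f(Y)$. Medians of means thus give $\Psi(Y)$ within $d^{-3}$, with failure probability $2^{-d}$, using $d^{O(J)}=2^{O(\log^3d)}$ time and calls.

*A weak test.* Multiply each entry $Y_{abc}$ by $\epsilon_a\epsilon'_b\epsilon''_c$, with independent uniform signs. This preserves the law of $Z$ and turns any fixed spike into a uniform one. Then estimate $\Psi$, and accept if the estimate is at least $2d^{-3}$. The acceptance probability $B(Y)$ satisfies
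$$
\mathbb EB(Z)=d^{-\omega(1)},\qquad\mathbb EB(Z+4\Lambda s)\ge d^{-5}\quad\text{for every fixed spike }s.
$$

*The final test.* Given $Y$, estimate $U_{1/2}B(Y)$ within $d^{-12}$, with failure probability $o(1)$, using $d^{O(1)}$ runs of the weak test. Report a spike if the estimate is at least $2d^{-12}$.

Under $\mathcal P_0$, the mean of $U_{1/2}B$ is $d^{-\omega(1)}$. By Markov's inequality, the error probability is $o(1)$.

Now let $Y=Z+8\Lambda s$ with $s$ fixed. Then $U_{1/2}B(Y)=U_{1/2}B_s(Z)$, where $B_s:=B(\cdot+4\Lambda s)$. Let $g$ be the indicator of the event $U_{1/2}B_s\le d^{-11}$, and let $\eta$ be its probability. Since $\sqrt{B_s}\ge B_s$, (9) gives
$$d^{-11}\eta\ge d^{-10}\eta^2,$$
so $\eta\le1/d$. The error probability is again $o(1)$, which proves the theorem with $L'=8M^2$. $\square$

## C The proof of Theorem 4

### C.1 Placing Variables on Pairs of Qubits

Call two distinct variables *neighbors* if they occur in a common clause.

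**Lemma 4.** *Fix $\delta>0$ and an integer $D\ge1$. Consider a formula on $m$ variables, with $m$ large, in which each variable has at most $D$ neighbors. In expected polynomial time, we can discard at most $\delta m$ variables and assign to the others distinct pairs $e_v$ among $n\le\sqrt{2m}+O(1)$ qubits, with the following property. If $u,v$ are remaining neighbors, then $e_u\cap e_v=\emptyset$, and no assigned pair has one qubit in $e_u$ and the other in $e_v$.*

*Proof.* Give each variable two *ends*. Form a graph on the ends by joining both ends of $u$ to both ends of $v$ whenever $u,v$ are neighbors. Its maximum degree is at most $2D$, so its edges can be greedily partitioned into $4D$ matchings.

Let $q=\lceil16D/\delta\rceil$. For each matching, give every edge an independent uniform symbol from $\{1,\dots,q\}$, shared by its two endpoints. Give every uncovered end its own independent symbol. Each end thus receives one of $B=q^{4D}$ *labels*.

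The two labels of a variable are independent and uniform, since its ends are not adjacent. The label pairs of two non-neighbors are independent.

Say that two labels *collide* if they agree in some coordinate. Discard each variable whose own two labels collide. This happens with probability at most $4D/q\le\delta/4$.

Create $a=\lceil\sqrt{2m}/B\rceil$ qubits for each label, so that $n=aB\le\sqrt{2m}+B$. Consider an unordered pair of non-colliding labels. The number of variables with this pair has mean $2m/B^2\le a^2$ and variance at most $(D+1)m$. Assign up to $a^2$ of these variables to distinct pairs of qubits with those labels, and discard the rest.

The expected number of discarded variables is at most
$$\delta m/4+B^2\sqrt{(D+1)m}\le\delta m/2.$$
We repeat the construction until at most $\delta m$ are discarded.

For remaining neighbors $u,v$, every label in $e_u$ collides with every label in $e_v$. The two labels of an assigned pair never collide, so no assigned pair crosses between $e_u$ and $e_v$. A shared qubit would make the two labels of $e_v$ collide, so $e_u$ and $e_v$ are disjoint. $\square$

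Fix $w$ and $\delta$, and take a $w$-CNF formula on $m$ variables. The sparsification lemma [14] writes it, in time $2^{\delta m}\mathrm{poly}(m)$, as a disjunction of at most $2^{\delta m}$ formulas in $w$-CNF, each with at most $C'm$ clauses. Here $C'$ depends only on $w$ and $\delta$.

In each formula, at most $\delta m$ variables occur in more than $wC'/\delta$ clauses. Try all values of these variables, keeping them as dummy variables. Then apply Lemma 4, and try all values of the discarded variables.

We obtain at most $2^{3\delta m}$ formulas whose variables are all placed as in Lemma 4, with $|\mathcal S_n|\le2^{m+O(\sqrt m)}$. Suppose each can be decided in time $2^{O(n)}|\mathcal S_n|^{1-\varepsilon}$. With $\delta=\varepsilon/6$ and standard error reduction, $w$-SAT is then solved in time $2^{(1-\varepsilon/2)m+O(\sqrt m)}$ for every $w$. This contradicts Hypothesis 2.

It remains to decide one placed formula with $2^{O(n)}$ time and calls to any of the three problems.

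### C.2 Encoding the Clauses

Let $\nu(y)$ be the number of clauses violated by an assignment $y$. Expanding each clause in characters gives
$$1-\nu(y)=\sum_Sp_S\,(-1)^{\sum_{v\in S}y_v}.$$
Here $p_S\in2^{-w}\mathbb Z$, each nonempty $S$ is contained in the variable set of a clause, and $\sum_S|p_S|=O(m)$.

Let $x_S\in\mathbb F_2^n$ be the indicator of $\bigcup_{v\in S}e_v$. Put $P=\sum_Sp_S|x_S\rangle$ and $K=2\|P\|_1+2$. Let $X\subset\mathbb F_2^n$ consist of the strings of weight one and the indicators of the unassigned pairs.

Write $\phi_x=\langle x|\phi\rangle$. Call $\phi\in\mathcal S_n$ *good* if $\phi_x=\phi_0\ne0$ for all $x\in X$.

The support of a good state contains $0$ and every unit vector, so it is all of $\mathbb F_2^n$. By Proposition 1, the good states are exactly the full-support states with $c=0$ and with $Q$ supported on the assigned pairs. They correspond bijectively to assignments through $y_v=Q_{e_v}$. Lemma 4 gives $x_S^\top Qx_S=\sum_{v\in S}y_v$. Thus, for a good state,
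$$\sum_xP_x\,\phi_x/\phi_0=1-\nu(y).\tag{13}$$

*The overlap subproblem.* Use in (4) the vector
$$P+K\sum_{x\in X\cup\{0\}}|x\rangle,$$
which becomes integral after multiplication by $2^w$. By (13), a good state has value $K(|X|+1)+1-\nu(y)$.

Any other $(Q,c)$ has phase $1$ at $0$ and a phase in $\{-1,\pm i\}$ at some $x\in X$. Its value is at most
$$K\big(|X|-1+\sqrt2\big)+\|P\|_1\le K(|X|+1).$$
So the maximum exceeds $K(|X|+1)$ if and only if the formula is satisfiable.

*Membership.* Define a Hermitian matrix $W$ by the quadratic form
$$
\langle\phi|W|\phi\rangle=\mathrm{Re}\Big(\bar\phi_0\sum_xP_x\phi_x\Big)-K\sum_{x\in X}|\phi_x-\phi_0|^2 .
$$
For a stabilizer state $\phi$ there are three cases.

* If $\phi_0=0$, the value is at most $0$.
* If $\phi_0\ne0$ and $\phi$ is not good, then $\phi_x/\phi_0\in\{0,-1,\pm i\}$ for some $x\in X$. The value is at most $(\|P\|_1-K)|\phi_0|^2<0$.
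* If $\phi$ is good, the value is $2^{-n}(1-\nu(y))$, by (13).

Hence the maximum of $\mathrm{tr}(W\rho)$ over stabilizer mixtures is $2^{-n}$ if the formula is satisfiable, and at most $0$ otherwise. The Hilbert–Schmidt norm of $W$ is polynomial in $n$.

We now use the reduction of Lee, Sidford and Vempala [24] in the following form. Let a convex body in $\mathbb R^{N'}$ lie between known concentric balls of radii $r_0$ and $1$. Then the maximum of a unit linear functional over the body can be approximated within $\eta$, with bounded error, using $(N'/(r_0\eta))^{O(1)}$ operations and weak membership queries of tolerance $(r_0\eta/N')^{O(1)}$.

The stabilizer mixtures lie in the affine space of Hermitian matrices of trace one, which has dimension $4^n-1$. They lie within distance $1$ of $I/2^n$. They include $2^{-n}(I+\sum_\sigma a_\sigma\sigma)$ whenever $\sum_\sigma|a_\sigma|\le1$, where $\sigma$ runs over the nonidentity Pauli operators. So we may take $r_0=2^{-3n/2}$ and $\eta=2^{-2n}$.

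Queries that are not positive semidefinite are rejected directly. Thus, for an absolute constant $\beta$, the formula is decided with $2^{O(n)}$ time and calls to the second problem of Theorem 4.

*Robustness of Magic.* If $\mathcal R(\rho)=1+2a$, then $\rho=(1+a)\rho_+-a\rho_-$ for stabilizer mixtures $\rho_\pm$. Hence $\|\rho-\rho_+\|_2\le2a=\mathcal R(\rho)-1$. Stabilizer mixtures have $\mathcal R=1$, so the third problem of Theorem 4 solves the second. $\square$
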